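# Blind Compressive Sensing of Signals from a GMM with Sparse Precision Matrices Using One Sensing Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether an unknown Gaussian mixture model (GMM) with sparse precision matrices can be learned when every signal is measured with the *same* incomplete sensing matrix. Two things are known: (i) one such matrix cannot identify a general signal model, and the usual remedies are many matrices or group invariance; (ii) a sparse *covariance* matrix can be recovered from one sensing matrix. We show that conditional independence on an unknown graph is also enough. For zero-mean components with $n$ variables, $s$ edges and moderate degree, a generic matrix with $m$ rows identifies the mixture if $m(m+1)/2>n+s$, and identification fails if the inequality is reversed. For bounded degree, $O(\sqrt n)$ rows and polynomially many signals give a decoder whose error approaches that of an oracle knowing the GMM. This holds for any fixed number of components, with no separation between them. We also give a polynomial-time algorithm whose requirements depend on the posterior covariance rather than the prior covariance. For well-conditioned fields it uses $O(\sqrt n\log^2n)$ rows and attains the minimax rate, which is the same as if each signal had its own sensing matrix.

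## 1 Introduction

A GMM is a standard prior for compressive imaging. When it is known, the minimum mean squared error (MMSE) reconstruction has a closed form, and it is accurate once the number of measurements exceeds the dominant rank of the components [2]. Matching training signals are often unavailable, so the GMM must be learned from the measurements themselves [3].

Yang, Liao, Chen and Carin [1] proposed to make this feasible by requiring sparse precision matrices, as in a Markov random field. Their error bound concerns one Gaussian. It assumes that the covariance computed from the reconstructions is already accurate [1, Definition 3.3], so it does not say when the measurements determine the model.

This question is hardest for an instrument with one fixed sensing matrix, whose null space is never observed. A general signal model then cannot be identified. Known remedies use several matrices or group invariance [5], or exactly sparse signals with a constrained basis [4]. This paper shows that the Markov property proposed in [1] removes the obstruction.

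First, we locate the identifiability threshold, and prove that oracle reconstruction is possible with polynomially many signals at a constant factor above it. The reason is a balance between two counts. One matrix imposes only about $mr$ equations on a covariance error of rank $r$. But if precision matrices have $d$ nonzeros per row, the competitors with an error of rank $r$ have only $dr$ degrees of freedom.

Second, we give a polynomial-time algorithm that needs no initial estimate. It conditions on one third of the measurements and learns from the other two thirds. Conditioning removes the large eigenvalues that make a signal compressible, so the guarantee covers nearly low-rank covariances and lattice image priors.

The closest earlier results are the following. Rao [6] found the count $m(m+1)/2$ for independent variables. Dasarathy et al. [7] recover a covariance with $d$ nonzeros per row from one matrix with $O(\sqrt{nd}\log n)$ rows. Their problem is linear, whereas a Markov field generally has a dense covariance. Vayer et al. [8] recover a well-conditioned sparse precision matrix from about $(n+s)\log n$ squared projections. This takes more than $n$ projections of each signal, and their guarantee is for a nonconvex decoder. Alberti et al. [9] use rank and dimension counts to obtain uniqueness and qualitative stability from few random experiments; with shared sensors, their result needs more sensors than twice the number of parameters. Azizyan et al. [10] give minimax rates for unstructured covariances with a new projection for every signal.

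**Notations.** A prime denotes transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. A matrix is *$d$-sparse* if each row has at most $d$ nonzeros. For a matrix $H$ with rows $H_i$, and for $A\succ0$, let

$$\|H\|_{(d)}^2=\max\Big\{\|H\|_F^2,\ \frac1d\sum_i\|H_i\|_1^2\Big\},\qquad \operatorname{rel}(\hat A,A)=\|A^{-1/2}\hat AA^{-1/2}-I\|_F .$$

The symbols $M$ and $c$ denote large and small absolute constants, $\lesssim$ hides such a constant, and $M_K$ depends only on $K$. Running times count real arithmetic operations.

## 2 Learning a GMM through One Sensing Matrix

### 2.1 Measurements and oracle reconstruction

We observe independent vectors

$$y_i=\Phi x_i+\epsilon_i,\qquad x_i\sim\sum_{z=1}^K\pi_z\,\mathcal N(0,\Sigma_z),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2I),\qquad i=1,\dots,N .$$

The matrix $\Phi\in\mathbb R^{m\times n}$, with $m<n$, and the noise level $\sigma\in[0,1]$ are known. Each precision matrix $\Omega_z=\Sigma_z^{-1}$ is $d$-sparse, and its graph is unknown and may depend on $z$. The means are zero because a mean in $\ker\Phi$ cannot be detected.

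Component $z$ produces measurements with covariance $A_z=\Phi\Sigma_z\Phi'+\sigma^2I$. Define

$$W(X)=(\sigma^2X+\Phi'\Phi)^{-1}\Phi',$$

taking the limit when $\sigma=0$. Then $W(\Omega_z)=\Sigma_z\Phi'A_z^{-1}$. The MMSE decoder is $\mathbb E(x|y)=\sum_z\rho_z(y)W(\Omega_z)y$, where $\rho_z$ is the posterior probability of component $z$. An oracle that also knows the label $z_i$ returns $x_i^*=W(\Omega_{z_i})y_i$.

If $X$ is symmetric and $X+\Phi'\Phi\succeq I/\kappa$, the resolvent identity gives

$$W(X)-W(\Omega)=-(X+\sigma^{-2}\Phi'\Phi)^{-1}(X-\Omega)W(\Omega). \tag{1}$$

Consequently, including in the limit $\sigma=0$,

$$\|W(X)y-W(\Omega)y\|_2\le\kappa\,\|(X-\Omega)W(\Omega)y\|_2 . \tag{2}$$

### 2.2 Passing to the posterior covariance

Consider one component and drop its index. Adding independent noise of variance $1-\sigma^2$ gives measurements $\bar y_i$ with covariance $\bar A=\Phi\Sigma\Phi'+I$. Put $k=\lfloor m/3\rfloor$ and split the first $3k$ rows of $\Phi$ into equal blocks $F_0,F_1,F_2$. Define

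$$B=F_0'F_0,\qquad C(X)=(X+B)^{-1},\qquad C=C(\Omega),\qquad \mathcal L(X)=\frac nkF_1XF_2' .$$

Thus $C$ is the covariance of the signal given the first block of $\bar y$. For a matrix $A$ partitioned in the same way, let

$$T(A)=\frac nk\big(A_{12}-A_{10}A_{00}^{-1}A_{02}\big).$$

The Woodbury identity gives $T(\bar A)=\mathcal L(C)$. For a Gaussian $\Phi$, the linear map $\mathcal L$ is independent of $C$.

### 2.3 The algorithm

The inputs are an estimate $\hat A$ of $\bar A$, the parameters $d$ and $\kappa$, and an error level $\eta>0$. Let

$$\mathcal F=\{X=X':\ I/\kappa\preceq X+B\preceq5I\},\qquad\delta=10^{-5}.$$

**Algorithm 1.** Start with $X_0=Z_0=I$ and $R_0=2\sqrt n$. While $R_t\ge\eta/\delta$, do the following.

- *Covariance step.* Set $S_t=C(X_t)+\mathcal L^*\big(T(\hat A)-\mathcal L(C(X_t))\big)$.
- *Precision step.* Let $X_{t+1}$ minimize $\langle S_t,X\rangle-\log\det(X+B)$, to within $\delta R_t^2$, over the convex set $\{X\in\mathcal F:\|X-Z_t\|_{(d)}\le R_t\}$.
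- *Shrinking step.* Form $Z_{t+1}$ by keeping the $d$ entries of largest magnitude in each row of $X_{t+1}$. Set $R_{t+1}=R_t/2$.

Return the last $X_t$ as $\hat\Omega$.

The output lies in $\mathcal F$, so (2) applies to it. Alternating a gradient step with a graphical-lasso step was proposed as a heuristic in [8]. Shrinking an $\ell_1$ ball around a thresholded iterate is a device from sparse regression; see [13].

## 3 Theoretical Analysis

Theorems 1 and 2 determine when one matrix carries enough information. Theorem 3 analyzes Algorithm 1, Theorems 4 and 5 treat reconstruction, and Theorem 6 gives lower bounds. The proofs are in the Supplementary Material.

From Theorem 2 onward, $n$ is sufficiently large and $m\le n/2$. Unless stated otherwise, $\Phi$ has i.i.d. $\mathcal N(0,1/n)$ entries and is drawn once, independently of the model. Probabilities include this draw.

**Definition 3.1** *Let $1\le\kappa\le\lambda\le200\kappa n/m$. The class $\mathcal M(d,\lambda,\kappa)$ consists of the $d$-sparse matrices $0\prec\Omega\preceq I$ such that*

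$$\operatorname{tr}(I+\lambda\Omega)^{-1}\le m/200\qquad\text{and}\qquad\min\{\lambda,\|\Sigma\|\}\le\kappa .$$

The trace is a smoothed count of the eigenvalues of $\Sigma$ above $\lambda$. The parameter $\kappa$ will bound $\|C\|$. When $\kappa=\lambda$, the condition number of $\Sigma$ is unrestricted. Algorithm 1 requires

$$m\ge M\kappa^2\sqrt{nd}\,\log^2n . \tag{3}$$

### 3.1 Theoretical results

**Theorem 1** *Consider finite mixtures whose precision matrices are $d$-sparse and have at most $s$ edges each.*

*(i) Suppose $m(m+1)/2>n+s$ and $m\ge4d$. For every such mixture and almost every $\Phi$, no other such mixture gives the same law of $y$.*

*(ii) Suppose $m(m+1)/2<n+s$, and fix a graph with $s$ edges and degree less than $d$. For every $\Phi$ and almost every $\Omega$ on this graph, a continuum of other precision matrices on the graph give the same law of $y$. If $m\ge d$, then for almost every pair $(\Omega,\Phi)$ none of them has the same MMSE decoder as $\Omega$.*

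The threshold does not depend on the number of components, on the eigenvalues, or on whether the graphs are known.

The order of quantifiers in (i) is necessary. Given $\Phi$, take $0\ne v\in\ker\Phi$ and index its support by $1,\dots,l$. Let $x_1\sim\mathcal N(0,tv_1^2)$ and $x_{j+1}=(v_{j+1}/v_j)x_j+\xi_j$, where the $\xi_j$ and the remaining coordinates are independent standard normals. This field is Markov on a path. Its covariance depends on $t$ only through $tvv'$, which $\Phi$ annihilates.

**Theorem 2** *Let $d\le n^{1/10}$ and $m\ge M\sqrt{nd}$. Let $\Omega$ be $d$-sparse with spectrum in $[1/\Lambda,1]$. With probability at least $1-1/n$, every symmetric $d$-sparse $X$ with spectrum in $[1/\Lambda,1]$ satisfies*

$$\|X-\Omega\|_F\le(n\Lambda)^{60}\,\|\Phi(X^{-1}-\Sigma)\Phi'\|_F .$$

Here the number of rows does not depend on the condition number $\Lambda$. With more rows, inversion becomes efficient and much more stable.

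**Theorem 3** *Let $\Omega\in\mathcal M(d,\lambda,\kappa)$ and assume (3). With probability at least $1-1/n$, both statements below hold, and in each case Algorithm 1 takes time polynomial in $n$ and $\log(2+1/\eta)$.*

*(i) For every $0<\varepsilon\le1/4$ and every symmetric $\hat A$ with $\operatorname{rel}(\hat A,\bar A)\le\varepsilon$, the choice $\eta=M\lambda\varepsilon$ gives $\|\hat\Omega-\Omega\|_{(d)}\lesssim\lambda\varepsilon$.*

*(ii) Given $N\ge m$ signals from $\mathcal N(0,\Sigma)$, the choices $\hat A=(N-k)^{-1}\sum_i\bar y_i\bar y_i'$ and $\eta=M\lambda\sqrt{nd\log n/N}$ give*

$$\|\hat\Omega-\Omega\|_{(d)}\lesssim\lambda\sqrt{nd\log n/N}.$$

The next theorem needs neither separation between components nor a lower bound on their weights.

**Theorem 4** *Fix $K$ and $\varepsilon\in(0,1)$. Let every $\Omega_z$ be $d$-sparse with spectrum in $[1/\Lambda,1]$. Assume one of the following:*

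*(a) $d\le n^{1/10}$ and $m\ge M\sqrt{nd}$;*

*(b) every $\Omega_z$ lies in $\mathcal M(d,\lambda,\kappa)$, and (3) holds.*

*From the measurements of $N=(n\Lambda/\varepsilon)^{M_K}$ signals one can construct a decoder $\hat x$ such that, with probability $1-O_K(1/n)$, its error on a new signal satisfies*

$$\mathbb E\|\hat x(y)-x\|_2^2\le\mathbb E\|\mathbb E(x|y)-x\|_2^2+\varepsilon .$$

*In case (b), the decoder is constructed and evaluated in time polynomial in $n\Lambda/\varepsilon$.*

Separated components give explicit rates. Let $\tau=\max_z\min\{d\max_j(\Sigma_z)_{jj},\ \|\Sigma_z\|^2m/n\}$.

**Theorem 5** *Fix $K$. Let every $\Omega_z$ lie in $\mathcal M(d,\lambda,\kappa)$, and assume (3) and $N\ge m$. If $K>1$, assume also that $N\ge n^{M_K}$, that $\pi_z\ge1/n$, and that $\|\Omega_z-\Omega_w\|_F\ge M\lambda\sqrt{\log N}$ for $z\ne w$. With probability $1-O_K(1/n)$, a polynomial-time algorithm returns estimates satisfying, after relabeling,*

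$$\|\hat\Omega_z-\Omega_z\|_F^2\lesssim\lambda^2\,\frac{nd\log n}{\pi_zN},\qquad\frac1N\sum_{i=1}^N\|\hat x_i-x_i^*\|_2^2\lesssim\kappa^2\lambda^2\tau\,\frac{Knd\log n}N .$$

For spectra in $[1/4,1]$ one may take $\kappa=4$ and $\lambda=800n/m$. For $K=1$ the two bounds become

$$\Big(\frac nm\Big)^2\frac{nd\log n}N\qquad\text{and}\qquad\frac nm\cdot\frac{nd\log n}N . \tag{4}$$

**Theorem 6** *Let $K=1$, $2\le d\le\sqrt n$ and $N\ge n^7$. Consider $d$-sparse precision matrices with spectrum in $[1/4,1]$.*

*(i) Give each signal its own nonadaptively chosen matrix $\Phi_i$ with $m$ rows, at any noise level. For every estimator there is an $\Omega$ for which $\|\hat\Omega-\Omega\|_F^2$ is at least $c$ times the first rate in (4), with probability at least $1/2$.*

*(ii) Use one Gaussian $\Phi$, with $m\ge Md\log n$ and $\sigma=1$. For every reconstruction method there is an $\Omega$ for which $N^{-1}\sum_i\|\hat x_i-x_i^*\|_2^2$ is at least $c$ times the second rate in (4), with probability at least $1/2$.*

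In this range, once (3) holds, changing the sensing matrix between signals improves the minimax error for $\Omega$ by at most a constant factor.

## 4 Examples

The examples below are consequences of the theorems; no numerical experiments are reported.

**Images with four-neighbor structure.** The $12\times12$ images of [1], with their four-neighbor graph, have $n=144$, $s=264$ and $d=5$. One generic matrix with 29 rows identifies any mixture of such fields, while 28 rows do not suffice. For $1000\times1000$ images the threshold is 2449 rows.

**Low dominant rank.** Let $\Omega\preceq I$, and suppose all but $m/400$ eigenvalues of $\Sigma$ are at most $\beta$, the others being arbitrary. One may take $\kappa=\lambda=400\beta n/m$. For bounded $\beta$ and $d$, condition (3) becomes $m\ge Mn^{5/6}\log^{2/3}n$.

**Lattice priors.** Let $L$ be the Laplacian of the square grid, let $d$ be bounded, and suppose $cL\preceq\Omega\preceq I$. The $j$th nonzero eigenvalue of $L$ is at least of order $j/n$, so one may take $\kappa=\lambda\asymp(n/m)\log n$. Condition (3) becomes $m\ge Mn^{5/6}\log^{4/3}n$. No stationarity is needed.

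## 5 Conclusions

Sparse precision matrices make a GMM learnable from one incomplete sensing matrix, without training signals, symmetry or knowledge of the graphs. Three limitations remain. For ill-conditioned fields, the efficient algorithm uses more rows than Theorem 2 shows to be sufficient. The polynomial exponents for mixtures are large, and the explicit rates require separation. Finally, the results concern generic or Gaussian matrices and do not cover coded apertures.

---

# Supplementary Material

## 1 Results Used in the Proofs

Below, $G$ is a $k\times n$ matrix of independent standard normals.

**Fact 1** (Chevet and Gordon; see [15]). Let $U\subset\mathbb R^n$ have radius $b$ and Gaussian width $w$. Then $\sup_{v\in U}\|Gv\|_2\le w+b(\sqrt k+u)$. If $U$ lies on the unit sphere, then $\inf_{v\in U}\|Gv\|_2\ge\sqrt{k-1}-w-u$. Each bound fails with probability at most $e^{-u^2/2}$.

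In particular, the singular values of a Gaussian $\Phi$ lie in $[1/4,2]$ except with probability $2e^{-cn}$. We use this without further mention.

**Fact 2** ([12, Theorem 3.1], applied to $k^{-1/2}I_k\otimes D'$, with Dudley's bound). Let $\mathcal T$ be a set of matrices $D$ with $n$ rows, each satisfying $\|D\|_F\le3$ and $\|D\|\le b$. Let $h(\mathcal T,u)$ be the logarithm of its covering number at radius $u$ in operator norm, and put

$$J(\mathcal T)=\int_0^\infty\sqrt{h(\mathcal T,u)}\,du,\qquad\theta=\frac{J(\mathcal T)+b\sqrt{\log n}}{\sqrt k}.$$

If $\theta\le1$, then with probability at least $1-2n^{-3}$,

$$\sup_{D\in\mathcal T}\big|k^{-1}\|GD\|_F^2-\|D\|_F^2\big|\lesssim\theta .$$

**Fact 3** (Moitra and Valiant [11]). Consider a mixture of at most $K$ Gaussians in dimension at most $n$. Suppose its weights and pairwise total variation (TV) distances are all at least $\gamma$. Using $N(\gamma)=(n/\gamma)^{M_K}$ samples and operations, one can estimate every weight to within $\gamma$, and every component to within $\gamma$ in TV, with probability at least $1-1/n$.

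Our components are centered. Setting an estimated mean to zero gives TV error at most $2\gamma$, as one sees by applying $(y_1,y_2)\mapsto(y_1-y_2)/\sqrt2$ to two independent copies. For centered Gaussians, TV distance is at least $\min\{1,\operatorname{rel}\}/100$ [16, Theorem 1.1]. For small $\gamma$ we therefore obtain $\operatorname{rel}(\hat A_z,A_z)\le200\gamma$.

## 2 Proof of Theorem 1

*Part (i).* Fix a true component $\Omega$. For $r\ge1$, let $\mathcal X_r$ be the semialgebraic set of admissible precision matrices $X$ with $\operatorname{rank}(X-\Omega)=r$.

A symmetric matrix $\Delta$ of rank $r$ has a nonsingular principal block $\Delta_{II}$ of order $r$, and $\Delta=\Delta_{\cdot I}\Delta_{II}^{-1}\Delta_{I\cdot}$. Hence $X\in\mathcal X_r$ is a rational function of $r$ of its rows, which have at most $dr$ nonzero entries. There are finitely many choices of rows and supports, so

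$$\dim\mathcal X_r\le\min\{n+s,\ dr\}.$$

Fix $X\in\mathcal X_r$. The matrix $\Sigma-X^{-1}=X^{-1}(X-\Omega)\Sigma$ has rank $r$. Write it as $UJU'$, where $U$ has $r$ independent columns and $J$ is a diagonal sign matrix. The linear map $\Phi\mapsto\Psi=\Phi U$ is onto $\mathbb R^{m\times r}$, and $X$ is indistinguishable from $\Omega$ exactly when $\Psi J\Psi'=0$.

Suppose such a $\Psi$ has rank $t$. Its row space is isotropic for $J$, so $t\le\min\{m,r/2\}$. A block $\Psi_0$ of $t$ independent rows satisfies $t(t+1)/2$ equations. These are independent because $E\mapsto EJ\Psi_0'+\Psi_0JE'$ is onto the symmetric matrices. The other $m-t$ rows lie in the row space of $\Psi_0$. The solutions of rank $t$ therefore have codimension at least

$$g(t)=(m-t)(r-t)+t(t+1)/2 .$$

If $r\ge2m$, then $r-t\ge m$, and $g(t)\ge m(m+1)/2>n+s$. If $r<2m$, then $(m-t)(r-t)+t^2/2$ decreases on $[0,r/2]$, so

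$$g(t)\ge mr/2-r^2/8>mr/4\ge dr .$$

In both cases $g(t)>\dim\mathcal X_r$. The set of indistinguishable pairs $(X,\Phi)$ thus has dimension less than $mn$, and its projection to $\Phi$ is a null set.

Remove these null sets for all true components, and remove the rank-deficient $\Phi$. Finite Gaussian mixtures are identifiable [17]. Every component $X$ of a competing mixture therefore satisfies $\Phi X^{-1}\Phi'=\Phi\Sigma_z\Phi'$ for some $z$, which forces $X=\Omega_z$. Distinct true components have distinct images, so the weights also agree.

*Part (ii).* The map $X\mapsto\Phi X^{-1}\Phi'$ is rational on an open convex subset of $\mathbb R^{n+s}$, and its target has smaller dimension. Its differential has constant rank outside a proper algebraic subset. By the constant rank theorem, the fibers there have positive dimension.

If $X$ lies in the fiber of $\Omega$ and has the same decoder, then $X^{-1}\Phi'=\Sigma\Phi'$, so $(X-\Omega)\Sigma\Phi'=0$. For $m\ge d$ and almost every $\Phi$, any $d$ rows of $\Sigma\Phi'$ are independent. Since $X-\Omega$ is supported on the same graph, it is $d$-sparse and must vanish. ∎

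## 3 Proof of Theorem 2

Let $Q=(n\Lambda)^{10}$ and $G_i=\sqrt nF_i$. Write a competitor as $X=\Omega+\rho H$, where the largest entry of $H$ has magnitude one and $0<\rho\le1$. Then $H$ is $2d$-sparse. Put

$$D=X^{-1}H\Sigma=(\Sigma-X^{-1})/\rho .$$

*Choice of scale.* Let $r_l$ count the entries of $H$ of magnitude at least $Q^{-l}$. Since $r_0\ge1$ and $r_6\le2nd<n^{6/5}$, some $l\le5$ satisfies $r_{l+1}\le n^{1/5}r_l$.

Select one of these $r_l$ entries, say $(i,j)$. Discard every entry $(i_1,j_1)$ with $H_{ij_1}\ne0$ or $H_{i_1j}\ne0$, and repeat. Each selection discards at most $8d^2$ nonzero entries, and the selected entries form a diagonal submatrix. Since $X^{-1}\succeq I$ and $\Sigma\succeq I$, the matrix $D$ has at least

$$t=\min\{k,\lceil r_l/(8d^2)\rceil\}$$

singular values of size at least $Q^{-l}$. If $t=k$, we use $r_{l+1}\le2nd$. Otherwise $r_{l+1}\le8n^{2/5}t$. For large $M$, both cases give $r_{l+1}\le kt/10^4$.

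*Covering.* Fix $(l,t)$ and let $u=Q^{-l-1}$. Group the competitors of this type by rounding $\rho$ and the entries of $H$ toward zero to multiples of $u$. The number of groups is at most

$$(2/u)(3n^2/u)^{kt/10^4}\le Q^{kt/500}.$$

Within a group, $H$ varies by at most $2nu$ and $X$ by at most $3nu$ in Frobenius norm. Thus $D$ varies by at most $5n^2\Lambda^3u$, and $G_1DG_2'$ varies by at most $20n^3\Lambda^3u\le\frac12Q^{-l-1/2}$. Choose one representative from each group, independently of $\Phi$.

*Small-ball bound.* Let $\beta=Q^{-1/2}$, and let $U,V$ be independent $k\times t$ standard Gaussian matrices. Take the singular value decomposition of a representative $D$, and apply Anderson's inequality conditionally on $G_2$. This gives

$$\Pr\big(\|G_1DG_2'\|\le\beta Q^{-l}\big)\le\Pr\big(\|UV'\|\le\beta\big).$$

On the latter event, one of $U,V$ has at least $j=\lceil t/2\rceil$ singular values at most $\sqrt\beta$. Otherwise their right singular subspaces for values above $\sqrt\beta$ would intersect nontrivially, forcing $\|UV'\|>\beta$.

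Suppose it is $U$. Any $j$-dimensional subspace of $\mathbb R^t$ has a basis with entries bounded by one that equals the identity on some $j$ coordinates; choose a minor of maximal magnitude. Hence some $j$ columns of $U$ each lie within $\sqrt{t\beta}$ of the span of the other $t-j$ columns. Given those other columns, these events are independent, and each has probability at most $(t\beta)^{(k-t+j)/2}$. Therefore

$$\Pr\big(\|UV'\|\le\beta\big)\le2^{t+1}(t\beta)^{kt/8}\le2^{t+1}Q^{-kt/20}.$$

A union bound over $l$, $t$ and the groups shows that, with probability at least $1-1/n$, every competitor has $\|G_1DG_2'\|\ge\frac12Q^{-11/2}$. Thus $\|\Phi(\Sigma-X^{-1})\Phi'\|_F\ge\rho Q^{-11/2}/(2n)$, while $\|X-\Omega\|_F\le n\rho$. ∎

## 4 Proof of Theorem 3

Let $F$ be the matrix obtained by stacking $F_1$ and $F_2$, and let $V=FCF'+I$. This is the covariance of the second and third blocks of $\bar y$ given the first.

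**Lemma 1** *With probability $1-O(n^{-3})$, we have $\Omega\in\mathcal F$ and $\|V\|\le17\lambda k/n$, and all columns of $F_1$ and $F_2$ have squared norm at most $2k/n$.*

*Proof.* Definition 3.1 gives $n/(2\lambda)\le\operatorname{tr}(I+\lambda\Omega)^{-1}\le k/64$, so $\lambda\ge32n/k$.

The unit vectors with $v'\Omega v\le1/\lambda$ lie in the ellipsoid $v'(I+\lambda\Omega)v\le2$, whose Gaussian width is at most $\sqrt{k/32}$. By Fact 1, they all satisfy $v'Bv\ge k/(4n)\ge1/\lambda$. Hence $\Omega+B\succeq I/\lambda$. Also $\Omega+B\succeq I/\|\Sigma\|$ and $B\preceq4I$, so $\Omega\in\mathcal F$.

Averaging two lower bounds gives $\Omega+B\succeq(\Omega+I/\lambda)/2$, so $\operatorname{tr}C\le\lambda k$. Conditionally on $F_0$, Fact 1 yields

$$\|FC^{1/2}\|\le\big(\sqrt{\operatorname{tr}C}+3\sqrt{\kappa k}\big)/\sqrt n\le4\sqrt{\lambda k/n}.$$

This bounds $\|V\|$. The column bounds are chi-square tail estimates. ∎

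**Lemma 2** *The set $\mathcal K=\{H=H':\|H\|_{(d)}\le1\}$ satisfies $J(\mathcal K)\lesssim\sqrt d\log^2n$.*

*Proof.* We use Maurey's empirical method, with sampling weights of the kind used in [14]. Fix $H\in\mathcal K$ and $u\in[1/n,1]$. Put $a_i=\|H_i\|_1$, so that $\sum_ia_i^2\le d$.

Delete the entries $(i,j)$ with both $a_i,a_j\le u$, and call the result $H^\circ$. The deleted part is symmetric with absolute row sums at most $u$, so its norm is at most $u$. Define a random matrix by

$$Y=\operatorname{sign}(H_{ij})\frac{2d}{a_i+a_j}\,e_ie_j'\quad\text{with probability}\quad\frac{|H^\circ_{ij}|(a_i+a_j)}{2d},$$

and $Y=0$ otherwise. These probabilities sum to at most one. Moreover,

$$\mathbb EY=H^\circ,\qquad\|Y\|\le2d/u,\qquad\mathbb EYY'\preceq2dI,\qquad\mathbb EY'Y\preceq2dI .$$

By the matrix Bernstein inequality, some average of $L=\lceil Md\log n/u^2\rceil$ copies lies within $u$ of $H^\circ$. Rounding the nonzero value of each copy to a multiple of $u$ changes the average by at most $u$. Each rounded copy has at most $n^6$ possible values. Thus $h(\mathcal K,3u)\lesssim d\log^2n/u^2$.

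At smaller radii, use the volume bound $h(\mathcal K,u)\le n^2\log(3/u)$. Integration proves the lemma. ∎

**Lemma 3** *With probability $1-O(n^{-3})$, every $X\in\mathcal F$ and every symmetric $H$ satisfy $\|\mathcal L(H)\|_F\le2\|H\|_{(d)}$ and*

$$\big|\langle(\mathrm{Id}-\mathcal L^*\mathcal L)(C(X)-C),H\rangle\big|\le\delta\,\|X-\Omega\|_{(d)}\|H\|_{(d)} . \tag{5}$$

*Proof.* Condition on an $F_0$ for which $\Omega\in\mathcal F$. Every $X\in\mathcal F$ has $\|X-\Omega\|_{(d)}\le5n$. Let $\mathcal D$ consist of zero and the normalized differences

$$D(\rho,H)=\frac{C-C(\Omega+\rho H)}{\kappa^2\rho}=\kappa^{-2}\,C(\Omega+\rho H)\,H\,C,$$

where $H\in\mathcal K$, $0<\rho\le5n$ and $\Omega+\rho H\in\mathcal F$. Each has Frobenius norm at most one.

Take two admissible pairs with $\rho_2\le\rho_1$. By convexity of $\mathcal F$, the pair $(\rho_2,H_1)$ is also admissible. Passing through it and using the resolvent identity twice gives

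$$\|D(\rho_1,H_1)-D(\rho_2,H_2)\|\le\kappa(\rho_1-\rho_2)+\|H_1-H_2\| .$$

Hence $h(\mathcal D,3u)\le h(\mathcal K,u)+\log(2+5n\kappa/u)$. By (3), $\kappa\le n$. The set $\mathcal T=\mathcal D+\mathcal K$ therefore has Frobenius radius at most two, and $J(\mathcal T)\lesssim\sqrt d\log^2n$. It is independent of $G_i=\sqrt nF_i$ for $i=1,2$.

Apply Fact 2 to $G_2$ and the transposes of the elements of $\mathcal T$. Then condition on $G_2$, and apply it to $G_1$ and $\{DG_2'/\sqrt k:D\in\mathcal T\}$. This last set has Frobenius radius at most three, by the first application. Its operator radius and entropy integral are at most $2\sqrt{n/k}$ times those of $\mathcal T$. Since $\mathcal L(D)=G_1DG_2'/k$,

$$\sup_{D\in\mathcal T}\big|\|\mathcal L(D)\|_F^2-\|D\|_F^2\big|\lesssim\frac{\sqrt{nd}\log^2n}k .$$

By (3), the left side is at most $\delta/\kappa^2$. The first claim follows because $\mathcal K\subset\mathcal T$. Polarization with $D+H$ and $D-H$ gives (5). ∎

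**Convergence.** Assume for now that

$$\big|\langle T(\hat A)-\mathcal L(C),\mathcal L(H)\rangle\big|\le\eta\quad\text{for all }H\in\mathcal K . \tag{6}$$

We prove by induction that

$$X_t\in\mathcal F,\qquad\|X_t-\Omega\|_{(d)}\le4R_t,\qquad\|Z_t-\Omega\|_{(d)}\le R_t/2 .$$

This holds at $t=0$. Suppose it holds at step $t$ and $\eta\le\delta R_t$. Then $\Omega$ is feasible for the precision step, and $\Delta=X_{t+1}-\Omega$ satisfies $\|\Delta\|_{(d)}\le2R_t=4R_{t+1}$.

The gradient of the objective at $\Omega$ is

$$S_t-C=(\mathrm{Id}-\mathcal L^*\mathcal L)(C(X_t)-C)+\mathcal L^*\big(T(\hat A)-\mathcal L(C)\big).$$

Its Hessian on $\mathcal F$ is at least $1/25$ times the identity. Near-optimality of $X_{t+1}$, together with (5) and (6), gives

$$\tfrac1{50}\|\Delta\|_F^2\le2R_t(4\delta R_t+\eta)+\delta R_t^2\le11\delta R_t^2 .$$

Thresholding gives $\|Z_{t+1}-\Omega\|_F\le2\|\Delta\|_F$, and this difference is $2d$-sparse. Hence

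$$\|Z_{t+1}-\Omega\|_{(d)}\le2\sqrt2\,\sqrt{550\delta}\,R_t\le R_t/4 .$$

This completes the induction. At termination, $\|\hat\Omega-\Omega\|_{(d)}\le4\eta/\delta$.

There are $O(\log(2+n/\eta))$ iterations. The set $\mathcal F$ contains $\Omega$ and the unit Frobenius ball around $3I-B$. Shrinking that ball toward $\Omega$ shows that each feasible set contains a ball of radius $R_t/\operatorname{poly}(n)$. The ellipsoid method therefore solves each convex program in polynomial time. It remains to verify (6).

**Part (i).** Passing to a principal submatrix cannot increase $\operatorname{rel}$, because it compresses the whitened error by an isometry. Inversion turns an error $\varepsilon$ into at most $\varepsilon/(1-\varepsilon)$. A Schur complement is the inverse of a principal block of the inverse. So the Schur complement $\hat V$ computed from $\hat A$ satisfies $\operatorname{rel}(\hat V,V)\le2\varepsilon$. Thus

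$$\|T(\hat A)-\mathcal L(C)\|_F\le(n/k)\,2\varepsilon\|V\|\le34\lambda\varepsilon,$$

and Lemma 3 gives (6).

**Part (ii).** Given $\Phi$, the matrix $(N-k)\hat V$ is Wishart with $N-k$ degrees of freedom and scale $V$ [18, Theorem 3.2.10]. We have

$$\mathcal L^*\big(T(\hat A)-\mathcal L(C)\big)=(n/k)^2F_1'(\hat V-V)_{12}F_2 .$$

Each entry is $(n/k)^2$ times a centered average of $N-k$ independent products of two Gaussians. By Lemma 1, each Gaussian has variance at most $34\lambda(k/n)^2$. Bernstein's inequality bounds all entries by $M\lambda\sqrt{\log n/N}$ with probability $1-O(n^{-3})$. Finally, $\sum_{ij}|H_{ij}|\le\sqrt{nd}$ on $\mathcal K$, which gives (6). ∎

## 5 Proof of Theorem 4

*Inversion.* Suppose $\operatorname{rel}(\hat A,A_z)\le200\gamma$, with $\gamma$ small. In case (a), minimize $\|\Phi X^{-1}\Phi'+\sigma^2I-\hat A\|_F$ over the class in Theorem 2. In case (b), apply Theorem 3(i) to $\hat A+(1-\sigma^2)I$; this addition cannot increase $\operatorname{rel}$. Neither procedure needs to know $z$. Both give $\|\hat\Omega-\Omega_z\|_F\le(n\Lambda)^M\gamma$.

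We have $\|W(\Omega_z)\|\le32\Lambda$. Inequality (2), with $\kappa=\Lambda$ in case (a), therefore gives

$$\|W(\hat\Omega)-W(\Omega_z)\|\le(n\Lambda)^M\gamma \tag{7}$$

after enlarging $M$.

*Removing separation.* We use the window argument of [11]. Put $\gamma_1=(\varepsilon/(n\Lambda))^{M_K}$ and $\gamma_{j+1}=1/(nN(\gamma_j))$. Consider the first $L=2K^2+1$ windows $[\gamma_{j+1},\gamma_j)$. Call a window *good* if it contains no weight and no TV distance between two measurement components. More than half of the windows are good.

For a good window, delete the components of weight below $\gamma_{j+1}$ and renormalize. Group the others according to TV distance below $\gamma_{j+1}$. This relation is transitive, because $2\gamma_{j+1}<\gamma_j$ and the window is good. Replace each group by one member carrying its total weight.

The resulting mixture meets the hypothesis of Fact 3 with $\gamma_j$. It lies within $(K+1)\gamma_{j+1}$ in TV of the true measurement law. Samples of size $N(\gamma_j)$ from the two laws can therefore be coupled to agree with probability $1-O_K(1/n)$.

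Run the algorithm of Fact 3 for each window, invert each estimated component, and form

$$\hat x^{(j)}(y)=\sum_g\hat\rho_g(y)W(\hat\Omega_g)y .$$

Here $\hat\rho_g$ are the posterior weights of the estimated measurement mixture. A run that fails or exceeds its time bound returns the zero decoder.

*Error in a good window.* Assign the deleted components to an arbitrary group. Let $\rho_g$ be the true posterior weight of group $g$, and let $\rho_{\rm del}$ be the total posterior weight of the deleted components. The true and estimated joint laws of the group and $y$ are within $O_K(\gamma_1)$ in TV. Hence

$$\zeta(y)=\gamma_1+\rho_{\rm del}(y)+\sum_g|\hat\rho_g(y)-\rho_g(y)|$$

has mean $O_K(\gamma_1)$, and it is at most four. Inequality (7) applies to every retained member of each group, so

$$\|\hat x^{(j)}(y)-\mathbb E(x|y)\|_2\le(n\Lambda)^M\,\zeta(y)\,\|y\|_2 .$$

By Cauchy–Schwarz, its mean square is at most $(n\Lambda)^{O(1)}O_K(\sqrt{\gamma_1})\le\varepsilon/L$.

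*Aggregation.* Let $\hat x$ be the coordinatewise median of the $L$ decoders. A majority are good, so in each coordinate the squared error of the median is at most the sum of the squared errors of the good decoders. Thus $\mathbb E\|\hat x-\mathbb E(x|y)\|_2^2\le\varepsilon$, and orthogonality of conditional expectation gives the claim. The number of windows depends only on $K$, so the total sample size is polynomial, as is the running time in case (b). ∎

## 6 Proof of Theorem 5

*Separation survives compression.* Let $K>1$ and $\Delta=\Omega_w-\Omega_z$. Write $C_z$ and $V_z$ for the matrices of Section 4 associated with component $z$. Then

$$\langle C_z-C_w,\Delta\rangle=\operatorname{tr}(C_w\Delta C_z\Delta)\ge\|\Delta\|_F^2/25 .$$

Since $\|\Delta\|_{(d)}\le\sqrt2\|\Delta\|_F$, Lemma 3 gives $\|\mathcal L(C_z-C_w)\|_F\ge c\|\Delta\|_F$. Therefore $\|V_z-V_w\|_F\ge c(k/n)\|\Delta\|_F$.

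Let $p_z$ be the density of $y$ under component $z$. Adding noise and discarding coordinates cannot decrease the Hellinger affinity. Conditioning on the first block then gives

$$\int\sqrt{p_zp_w}\le\frac{(\det V_z\det V_w)^{1/4}}{\det((V_z+V_w)/2)^{1/2}}\le\exp\Big(-\frac{\|V_z-V_w\|_F^2}{16(17\lambda k/n)^2}\Big)\le N^{-20}.$$

The first inequality holds because different conditional means only reduce the affinity. The second follows from strong concavity of $\log\det$ and Lemma 1.

*Labels.* Apply Fact 3 with $\gamma=1/n$ to one half of the data, obtaining centered densities $\hat p_z$. The identity $1+\chi^2(\mathcal N(0,I+E)\,\|\,\mathcal N(0,I))=\det(I-E^2)^{-1/2}$ shows that both chi-square divergences between $p_z$ and $\hat p_z$ are at most one. By Cauchy–Schwarz, an event of probability $a$ under either density has probability at most $\sqrt{2a}$ under the other.

Applying this to $\{p_w\ge p_z\}$ and its complement gives $\int\min(\hat p_z,\hat p_w)\le2\sqrt2N^{-10}$. Applying it again shows that $\{\hat p_w\ge\hat p_z\}$ has probability at most $3N^{-5}$ under $p_z$. So maximum likelihood labels the entire other half correctly with probability $1-O_K(1/n)$. Exchange the halves, and match the two sets of estimates by Hellinger affinity. This recovers all labels.

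*Estimation.* Apply Theorem 3(ii) to each class, and set $\hat x_i=W(\hat\Omega_{z_i})y_i$. On the event just described, this procedure agrees with the one given the true labels, so it suffices to analyze the latter. The class sizes satisfy $N_z\ge\max\{m,\pi_zN/2\}$ with high probability. Conditionally on the labels, $\Delta_z=\hat\Omega_z-\Omega_z$ satisfies

$$\|\Delta_z\|_{(d)}^2\lesssim\lambda^2nd\log n/N_z .$$

This is the first claim.

*Reconstruction.* Within class $z$, the vector $x_i^*$ has covariance $\Gamma_z=\Sigma_z\Phi'A_z^{-1}\Phi\Sigma_z$. By Fact 1, $\sum_{z_i=z}y_iy_i'\preceq9N_zA_z$. Hence (2) gives

$$\sum_{z_i=z}\|\hat x_i-x_i^*\|_2^2\le9\kappa^2N_z\operatorname{tr}(\Delta_z\Gamma_z\Delta_z).$$

Since $\Gamma_z\preceq\Sigma_z$, we have $v'\Gamma_zv\le\|v\|_1^2\max_j(\Sigma_z)_{jj}$. We also have $v'\Gamma_zv\le16\|\Phi\Sigma_zv\|_2^2$. The set $\{\Sigma_zv:\|v\|_2\le1,\ \|v\|_1\le\sqrt d\}$ has Gaussian width $O(\|\Sigma_z\|\sqrt{d\log n})$, so Fact 1 gives, for all $v$,

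$$v'\Gamma_zv\lesssim\|\Sigma_z\|^2\,\frac mn\big(\|v\|_2^2+\|v\|_1^2/d\big).$$

Summing either bound over the rows of $\Delta_z$ gives $\operatorname{tr}(\Delta_z\Gamma_z\Delta_z)\lesssim\tau\|\Delta_z\|_{(d)}^2$. Summing over $z$ proves the second claim. ∎

## 7 Proof of Theorem 6

*The prior.* Let $b=d-1$ and $q=\lfloor n/(2b)\rfloor$. Take $b$ left groups and $b$ right groups of $q$ coordinates each. Between every left group and every right group, place an independent uniform perfect matching with independent random signs. Let $E$ be the signed adjacency matrix. It has $s=b^2q\asymp nd$ edges, and $\|E\|\le b$. Set

$$\Omega_E=(I+aE)/2,\qquad a^2=c_1(n/m)^2\log n/N\le n^{-4},$$

where $c_1$ is a small constant. Every $\Omega_E$ is in the stated class.

*Information.* We may condition on the sensing matrices and remove the noise. Signal $i$ is then observed through an orthogonal projection $\Pi$ of rank at most $m$. Independence of the signs gives

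$$\mathbb E\|\Pi E\Pi\|_F^2\le\frac4q\sum_{j\text{ left}}\ \sum_{l\text{ right}}\Pi_{jj}\Pi_{ll}\le\frac{m^2}q .$$

Write $(I+aE)^{-1}=I-aE+R$, where $\|R\|_F^2\le4a^4b^4n$. If $\|D\|\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,I+D)$ from $\mathcal N(0,I)$ is at most $\|D\|_F^2$. Taking $\mathcal N(0,2I)$ as the reference signal law bounds the mutual information by

$$\mathcal I\le N\big(2a^2m^2/q+8a^4b^4n\big)\le3Na^2m^2/q\le48c_1s\log n .$$

*Small balls.* Fix $E_0$ in the family. If $\|E-E_0\|_F^2\le s$, the two graphs share at least $s/2$ edges. A uniform matching contains $t$ prescribed edges with probability at most $(q-t)!/q!\le(3/q)^t$. The ball therefore has prior mass at most

$$p=2^s(3/q)^{s/2}\le\exp(-s\log n/5).$$

By Fano's inequality [19], an estimator $\hat E$ with values in the family satisfies $\|\hat E-E\|_F^2\le s$ with probability at most $(\mathcal I+\log2)/\log(1/p)\le1/4$.

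*Part (i).* Rounding any estimator to the nearest $\Omega_E$ at most doubles its error. Hence $\|\hat\Omega-\Omega_E\|_F^2\ge a^2s/16$ with probability at least $3/4$ under the prior. The same bound then holds for some fixed $E$.

*Part (ii).* Given reconstructions $\hat x_i$, choose $\hat E$ to minimize $\sum_i\|\hat x_i-W(\Omega_{\hat E})y_i\|_2^2$. Put $\Delta=\Omega_{\hat E}-\Omega_E$. The triangle inequality, identity (1) and the bound $\Omega_{\hat E}+\Phi'\Phi\preceq5I$ give

$$4\sum_i\|\hat x_i-x_i^*\|_2^2\ge\frac1{25}\sum_i\|\Delta x_i^*\|_2^2 .$$

With probability $1-o(1)$, we have $\sum_iy_iy_i'\succeq NA/2$ and $A\preceq17I$. The right side is then at least $cN\|\Phi\Sigma\Delta\|_F^2$.

The normalized vectors $\Sigma v/\|\Sigma v\|_2$, where $v$ has at most $2d$ nonzeros, have Gaussian width $O(\sqrt{d\log n})$. This set is independent of $\Phi$, so Fact 1 gives $\|\Phi\Sigma\Delta\|_F^2\ge c(m/n)\|\Delta\|_F^2$ with probability $1-o(1)$. Finally, Fano's bound gives $\|\Delta\|_F^2\ge a^2s/4$ with probability at least $3/4$. These estimates together give the second rate in (4). ∎
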